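# How Gradually Should a Model Withdraw Commitment? Annealing the Tsallis Loss from a Cold Start under Corrupted Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Ie (2026) place supervised fine-tuning (SFT) and reinforcement learning from verifiable rewards (RLVR) at the ends $q=1$ and $q=0$ of a family of Tsallis losses. Raising $q$ accelerates both cold-start escape and the fitting of wrong labels, and they leave open how $q$ should be scheduled. We answer this for autoregressive softmax models with shared linear parameters, outputs of length at most $H$, and an optional log-concave latent rationale. Lowering $q$ linearly from $1$ to $0$ over time $T$ ends at failure probability

$$J_0(\theta_T)\le (1+R+\log H)\log(eH)\,J_0(\theta^*)+\frac{\|\theta^*-\theta_0\|^2}{2T}$$

for every dataset, initialization $\theta_0$ and comparator $\theta^*$. Here $R\ge1$ bounds the comparator's loss on a single token. The intermediate losses are necessary. The best schedule with $k$ values of $q$ multiplies the comparator's error by $\widetilde\Theta(RH^{1/k})$, and every alternation of SFT and RLVR multiplies it by $\widetilde\Omega(RH)$. The guarantee holds for any number of rollouts, despite estimator bias, because the finite-rollout objective has a hidden convexity. Finally, averaging the gradient over $q\in[0,1]$ gives the factor $O(R+\log H)$, which is optimal among all schedules when $\log H\le R\le H$.

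## 1 Introduction

Post-training usually runs a likelihood stage and then a reward stage. Lin and Ie (2026) describe both with the loss $\ell_q=(1-P_\theta^{1-q})/(1-q)$, where $P_\theta$ is the probability of the supervised output and $q$ is called the *commitment*. For one example with initial success probability $p_0$ and a score bounded above and below, escape takes time $\Theta(\log(1/p_0))$ at $q=1$ and $\Theta(1/p_0)$ at $q=0$. Wrong labels are fitted at the same rates. Two questions remain when clean and corrupted examples share parameters. Can a schedule obtain both escape and robustness? And do the values between the endpoints achieve anything that a hard switch cannot?

Both answers are yes, and the reason is output length. An example with log-loss $L$ pulls on the parameters with force at most of order $Le^{-(1-q)L}$. This quantity peaks at $L=1/(1-q)$, so each $q$ attends to one scale of log-loss. A few corrupted examples at that scale can outweigh many clean examples at any other. A cold start on long outputs must cross all scales between $H$ and $1$, and the schedule must cross them too.

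We measure robustness by **amplification**: the worst-case ratio of the failure probability reached, given enough time, to that of a comparator. Table 1 gives the results.

| Training schedule | Amplification | Result |
|---|---|---|
| Best fixed or nondecreasing $q$ | $\widetilde\Theta(RH)$ | Theorems 4.1, 4.2 |
| Best alternation of SFT and RLVR | $\widetilde\Theta(RH)$ | Theorems 4.2, 4.3 |
| Best schedule with $k\le\log_2H$ values | $\widetilde\Theta(RH^{1/k})$ | Theorems 4.1, 4.2 |
| Linear annealing from $q=1$ to $q=0$ | $\Theta(R\log H)$ | Theorem 3.1, Proposition 5.3 |
| Gradient averaged over $q\in[0,1]$ | $\Theta(R)$, optimal | Theorem 5.2, Proposition 5.3 |

*Table 1: Amplification for $\log H\le R\le H$. Tildes hide powers of $\log H$.*

**Contributions.** **(1) A global guarantee for annealing** (Sections 2 and 3). The linear schedule approximately minimizes the nonconvex RLVR objective at its last iterate. It needs no margin, coverage or noise-model assumption, and it works with any number of rollouts. **(2) The necessity of the continuum** (Section 4). We determine what $k$ stages can achieve and show that their order is forced. On one family of instances, annealing reaches success probability $1-o(1)$, while SFT and RLVR keep the clean success probability at $2^{-H/\mathrm{polylog}\,H}$ forever. **(3) Stochastic algorithms** (Section 5). We give finite-sample guarantees for annealed and averaged versions of Lin and Ie's estimator.

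## 2 Setup and the Finite-Rollout Loss Family

An example is a pair $(x,y)\sim\mathcal D$, where $y$ has between $1$ and $H$ tokens from a finite vocabulary of size at least two. The model first draws noise $\xi$ from a fixed log-concave density, which may depend on $x$. It then emits tokens from a softmax whose logits are affine in $(\theta,\xi)$, with $\theta\in\mathbb R^d$. The coefficients are arbitrary functions of $x$, the prefix and the candidate token. For regularity, the coefficients and the support of $\xi$ are uniformly bounded.

The noise may be absent. This gives the autoregressive linear model (Rohatgi et al., 2025) with arbitrary base logits, where any annotated rationale is part of $y$. With noise, the model includes trainable continuous rationales $z_{j+1}=A_jz_j+G_j(x)\theta+\xi_j$ read by a linear softmax head.

**Success probability and losses.** Put

$$L(\theta,\xi)=-\sum_t\log p_\theta(y_t\mid x,y_{<t},\xi),\qquad P_\theta=\mathbb E_\xi e^{-L},\qquad J_0(\theta)=\mathbb E_{\mathcal D}[1-P_\theta].$$

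For $M$ independent rollouts, let $\bar w=M^{-1}\sum_ie^{-L(\theta,\xi_i)}$ and $X=-\log\bar w$. We allow $M=\infty$, meaning $\bar w=P_\theta$. Throughout, $\beta=1-q$. Define

$$F_\beta=\mathbb E\,\frac{1-\bar w^{\beta}}{\beta},\qquad U_\beta=\beta F_\beta,\qquad S_\beta=\partial_\beta U_\beta=\mathbb E[Xe^{-\beta X}],$$

with $F_0=\mathbb EX$. An unadorned $\mathbb E$ averages over examples and rollouts. For every $M$ we have $U_0=0$ and $U_1=J_0$, and $U_\beta$ is concave in $\beta$.

When $M=\infty$, $F_\beta$ is Lin and Ie's objective $J_Q$. For finite $M$, their Gradient-Amplified RL (GARL) estimator, with $\xi$ as the latent variable, is

$$\hat g_\beta=-\bar w^{-q}\nabla\bar w=e^{-\beta X}\nabla X. \tag{1}$$

It is biased for $\nabla J_Q$, but its mean is exactly $\nabla F_\beta$. Their posterior-resampling estimator PAFT has the same mean.

**The comparator.** Fix any $\theta^*$. Let $R\ge1$ satisfy $p_{\theta^*}(y_t\mid x,y_{<t},\xi)\ge e^{-R}$ almost surely for all training tokens, including corrupted ones. Write

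$$J^*=J_0(\theta^*),\quad B=\|\theta^*-\theta_0\|,\quad \kappa=1+R+\log H,\quad c(\beta)=\min\{H,1/\beta\}.$$

Note that $\int_0^1c(\beta)\,d\beta=\log(eH)$.

**Hidden convexity.** The loss $F_\beta$ is generally nonconvex for $\beta>0$. So is each draw of $X$ when $1<M<\infty$. The appropriate average over rollouts is nevertheless convex.

**Theorem 2.1 (Convexity at every rollout budget).** *Fix an example. For every $M\in\{1,2,\dots,\infty\}$ and $\beta\in[0,1]$, the function*

$$\Lambda_\beta(\theta)=-\beta^{-1}\log\mathbb E_\xi[\bar w^{\beta}],\qquad \Lambda_0(\theta)=\mathbb E_\xi X,$$

*is convex in $\theta$.*

The proof writes the fractional power as a Laplace integral and applies Prékopa's theorem twice (Appendix A).

**Gradient geometry.** Convexity controls the examples that $\theta^*$ solves. On the others, the factor $e^{-\beta X}$ limits the damage. Combining the two gives the inequality behind all our upper bounds.

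**Proposition 2.2 (Progress pays for annealing).** *For every $M$, $\theta$ and $\beta\in[0,1]$,*

$$S_\beta(\theta)+\langle\nabla F_\beta(\theta),\theta^*-\theta\rangle\le\kappa\,c(\beta)\,J^*. \tag{2}$$

Here $S_\beta$ is the rate at which lowering $q$ raises $U_\beta$. Whenever this rate exceeds the right side of (2), the gradient moves $\theta$ toward $\theta^*$ fast enough to compensate.

## 3 Annealed Commitment under Gradient Flow

**Theorem 3.1 (Linear annealing).** *Let $\dot\theta_t=-\nabla F_{t/T}(\theta_t)$ for $0\le t\le T$, so that $q(t)=1-t/T$. For every $\mathcal D$, $M$, $\theta_0$ and $\theta^*$,*

$$J_0(\theta_T)\le\kappa\log(eH)\,J^*+\frac{B^2}{2T}.$$

*Proof.* Put $\beta=t/T$ and $V(t)=U_\beta(\theta_t)+\|\theta_t-\theta^*\|^2/(2T)$. By (2),

$$\dot V=-\beta\|\nabla F_\beta\|^2+\frac{S_\beta+\langle\nabla F_\beta,\theta^*-\theta_t\rangle}{T}\le\frac{\kappa\,c(\beta)J^*}{T}.$$

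Integrate, using $V(0)=B^2/(2T)$ and $V(T)\ge J_0(\theta_T)$. ∎

The schedule uses no knowledge of $H$, $R$ or the noise rate. The initial success probability enters only through the distance $B$, and the time dependence is that of convex gradient flow.

**Corrupted labels.** Suppose $\mathcal D$ is within total variation $\epsilon$ of a clean distribution on which $\theta^*$ fails with probability at most $\epsilon$. Then $J^*\le2\epsilon$. The clean failure probability of $\theta_T$ is therefore at most $(2\kappa\log(eH)+1)\epsilon+B^2/(2T)$, however the corruptions were chosen.

**Remark 3.2 (Nonlinear networks).** The left side of (2) depends only on the logits and their first derivatives at $\theta$. For a smooth network without latent noise, we may thus apply (2) to its linearization at $\theta_t$. Theorem 3.1 then holds with $\kappa J^*$ replaced by its supremum over these linearized models, each evaluated at $\theta^*$.

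## 4 Schedules with Few Stages

A **scheduled flow** is an absolutely continuous path satisfying $\dot\theta=-\eta(t)\nabla F_{1-q(t)}(\theta)$ almost everywhere, with $\eta\ge0$ and $q\in[0,1]$. Both functions may be chosen with full knowledge of the instance. The **depth** of the schedule is the supremum of the lengths of sequences $t_1<t_2<\cdots$ with $q(t_1)>q(t_2)>\cdots$. A schedule with $k$ values has depth at most $k$, however often it switches. A nondecreasing schedule has depth one.

All lower bounds use one parameter, binary tokens and no latent noise. Gradients are exact, and $q=1$ is exactly SFT.

**Theorem 4.1 (Shallow schedules fail).** *There is an absolute constant $C$ such that, for all $H,R\ge2$ and $1\le k\le\log_2H$, some instance has a comparator with token bound $R$ and*

$$J^*\le\frac{C\log^2(RH)}{RH^{1/k}},$$

*while every scheduled flow of depth at most $k$ has $J_0(\theta_t)\ge1/4$ at all times.*

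The instance places $k+1$ barriers between the initialization and the solution. Each can be crossed only within its own interval of $q$, and these intervals are disjoint and ordered (Appendix B). A schedule that monitors $S_\beta$ matches the bound up to logarithms.

**Theorem 4.2 (A matching $k$-stage schedule).** *Set $\beta_0=0$ and $\beta_j=H^{j/k-1}$ for $1\le j\le k$. Fix $\tau>\kappa J^*$. For $j=0,\dots,k-1$, run gradient flow on $F_{\beta_j}$ until $S_{\beta_j}\le\tau c(\beta_j)$. The total time is at most $B^2/(2(\tau-\kappa J^*))$, and the final point satisfies $J_0\le kH^{1/k}\tau$.*

Thus, when $R$ is polylogarithmic in $H$, depth of order $\log H/\log\log H$ is necessary and sufficient for polylogarithmic amplification. With two stages, the amplification $\widetilde O(R\sqrt H)$ is attained by following SFT with $q=1-H^{-1/2}$. Following it with RLVR gives no polynomial improvement over SFT alone.

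**Theorem 4.3 (The endpoints stay cold).** *Let $H,R\ge2$, $b\in(0,1]$ and $\gamma=\log(H^2R)/(R-1)$. Suppose*

$$1+b^{-1}\log_2H\le h\le H,\qquad \epsilon:=4\gamma h/H\le1/2.$$

*There is an instance with a clean example of mass $1-\epsilon$ and a comparator with token bound $R$ and $J^*\le\epsilon+1/(HR)$. On it, every scheduled flow with $q(t)\in[0,1-b]\cup\{1\}$ keeps the clean success probability at most $2^{-h}$ forever.*

Taking $b=1$ and $h=1+\log_2H$ gives the second row of Table 1.

**An exponential separation.** Fix $b$, and take $R=1+3\log H$ and $\epsilon=\log^{-3}H$ with $H$ large. The instance has $p_0=2^{-H}$ and $B=3\log H$. Every schedule covered by Theorem 4.3 stays at clean success probability at most $2^{-H/(4\log^3H)}$. This includes any fixed finite grid of $q$ values. Linear annealing with $T=\log^3H$ reaches success probability $1-O(1/\log H)$. This is consistent with Lin and Ie's lower bound on escape time, because the initial score here has norm of order $H$.

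## 5 Gradient Estimators along the Continuum

We now take discrete steps, each using one example and $M$ fresh rollouts. In this section we scale $\theta$ so that the difference between any two logits at the same position is $1$-Lipschitz in $\theta$. Proofs are in Appendix C.

### 5.1 Annealed GARL

**Theorem 5.1 (Last-iterate guarantee).** *Let $0<\eta\le1$ and $\beta_j=(1+\eta^2/4)^{j-n}$. For $j=0,\dots,n-1$, draw an independent example and set $\theta_{j+1}=\theta_j-\eta\beta_j\hat g_{\beta_j}$. Then*

$$\mathbb EJ_0(\theta_n)\le5\kappa\log(eH)\,J^*+\frac{\eta B^2}{2}+\frac{L_0}{(1+\eta^2/4)^{n}},\qquad L_0=\mathbb EL(\theta_0,\xi).$$

Here $q$ falls linearly in the cumulative step size. For $B\ge1$ and $\delta\le1$, the last two terms can be made at most $\delta$ with $n=O(B^4\delta^{-2}\log(2+L_0/\delta))$ steps.

### 5.2 Averaged GARL

Instead of visiting the values of $q$ in turn, one can use them all at each step. The average of (1) is

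$$\hat g_{\rm av}=\int_0^1\hat g_\beta\,d\beta=\frac{1-\bar w}{\log(1/\bar w)}\,\nabla X.$$

It costs the same as GARL. The corresponding loss grows like $\log\log(1/\bar w)$ as $\bar w\to0$.

**Theorem 5.2 (Averaging removes a logarithm).** *Set $\theta_{j+1}=\theta_j-\hat g_{\rm av}$ on any fixed sequence of $n$ examples, and let $P_j$ denote the success probability on example $j$. Then*

$$\sum_{j<n}\mathbb E[1-P_j(\theta_j)]\le4\kappa\sum_{j<n}\big(1-P_j(\theta^*)\big)+B^2 .$$

*For independent examples from $\mathcal D$, a uniformly chosen iterate has expected failure probability at most $4\kappa J^*+B^2/n$. Gradient flow on $\int_0^1F_\beta\,d\beta$ satisfies $T^{-1}\int_0^TJ_0(\theta_t)\,dt\le2\kappa J^*+B^2/(2T)$.*

The factors in Theorems 3.1 and 5.2 are both sharp.

**Proposition 5.3 (Sharpness).** *Let $H$ be sufficiently large and $\log H\le R\le H$.*

*(a) Some instance with token bound $R$ has $J^*=O(1/R)$, while every scheduled flow keeps $J_0\ge1/4$. This remains true if the gradient at each time is an arbitrary average over $q$.*

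*(b) Some instance with token bound $R$ has $J^*=O(1/(R\log H))$, while linear annealing ends at $J_0\ge1/4$ for all sufficiently large $T$.*

## 6 Related Work

For observed labels, $\ell_q$ is the $L_q$-likelihood of Ferrari and Yang (2010) and the generalized cross-entropy of Zhang and Sabuncu (2018). Tajwar et al. (2026) and Zheng (2026) develop related objectives for binary rewards. The idea of annealing a loss is also established. It underlies graduated non-convexity (Blake and Zisserman, 1987), continuation for tilted risks (T. Li et al., 2021), and a scheduled exponent for noisy classification (X.-C. Li et al., 2023). Hazan et al. (2016) and Mukhoty et al. (2023) prove convergence of graduated methods under local strong convexity conditions. Closest in aim is Osband (2026), whose loss moves from cross-entropy to policy gradient and provably avoids two traps in a model of independent examples. He finds that a late hard switch does about as well in single-label classification, which is consistent with our separation growing with $H$. To our knowledge, neither a distribution-free guarantee for Tsallis annealing nor the dependence on schedule depth was known.

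Rohatgi et al. (2025) prove that token-wise objectives amplify misspecification by $\Omega(H)$, and Jiang et al. (2026) study square-root amplification for proper learners. They consider Hellinger estimation of possibly stochastic experts, whereas our objective is exact-match success. On separable data, Mousavi-Hosseini and Erdogdu (2026) obtain nearly length-free rates by adapting steps to the gradient norm, and He et al. (2026) show that binary-reward training can lose solvable prompts. Without latent noise, perceptron-type updates (Freund and Schapire, 1999; Collins and Roark, 2004) are another way to limit the influence of a bad sequence. Our contribution concerns what the Tsallis losses themselves achieve.

Theorem 5.2 uses the perceptron's distance argument, and the potential in Theorem 3.1 adapts the standard one for convex flows (see Su et al., 2016). The quantity $-\Lambda_\beta$ is an importance-weighted bound with the prior as proposal (Burda et al., 2016; Daudel et al., 2023). Concavity of single-sample variational bounds in log-concave models is known (Challis and Barber, 2013). The new range in Theorem 2.1 is $1<M<\infty$ with $\beta<1$.

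## 7 Conclusion

With shared parameters and long outputs, each value of $q$ makes robust progress at only one scale of log-loss. Passing through the continuum in decreasing order escapes cold start and reduces the dependence of noise amplification on output length from linear to polylogarithmic. No schedule with a bounded number of stages can do the same.

## A Proofs for Section 2: The Finite-Rollout Loss Family

### A.1 Proof of Theorem 2.1

We use the theorem of Prékopa (1973): if $g(a,b)$ is jointly log-concave on a product of Euclidean spaces, then $a\mapsto\int g(a,b)\,db$ is log-concave. The function $L$ is jointly convex in $(\theta,\xi)$, so the case $M=\infty$ follows at once.

Let $M<\infty$ and $0<\beta<1$. For $a>0$,

$$a^\beta=\frac{\beta}{\Gamma(1-\beta)}\int_{\mathbb R}\big(1-e^{-ae^u}\big)e^{-\beta u}\,du .$$

Take $a=M\bar w$. Tonelli's theorem and independence of the rollouts give

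$$\mathbb E_\xi\bar w^\beta=\frac{\beta M^{-\beta}}{\Gamma(1-\beta)}\int_{\mathbb R}\Big[1-\big(1-G(\theta,u)\big)^M\Big]e^{-\beta u}\,du, \tag{3}$$

where $G(\theta,u)=\mathbb E_\xi[1-\exp(-e^{u-L(\theta,\xi)})]\in(0,1)$.

The function $s\mapsto\log(1-\exp(-e^s))$ has derivative $a/(e^a-1)$ with $a=e^s$. It is therefore increasing and concave. Since $u-L$ is concave, the integrand defining $G$, including the density of $\xi$, is jointly log-concave. By Prékopa's theorem, $\log G$ is concave in $(\theta,u)$.

On $s<0$, the function $s\mapsto\log(1-(1-e^s)^M)$ has derivative

$$M\Big/\sum_{i=0}^{M-1}(1-e^s)^{-i},$$

which is positive and decreasing. Composing this function with $\log G$ shows that the integrand of (3) is log-concave in $(\theta,u)$. A second application of Prékopa's theorem shows that $\Lambda_\beta$ is convex. The cases $\beta=0$ and $\beta=1$ are pointwise limits. ∎

### A.2 Proof of Proposition 2.2

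We need two elementary facts. First, $e^a\ge1+a$ gives $a\le(1+a)(1-e^{-a})$ for $a\ge0$. Hence

$$\min\{a,A\}\le(1+A)(1-e^{-a})\qquad(a,A\ge0). \tag{4}$$

Second, let $\nu$ be a probability measure not depending on $\theta$, let $b>0$, and put $Z=-b^{-1}\log\mathbb E_\nu e^{-bY}$. For the tilted measure $\pi\propto e^{-bY}\nu$,

$$\nabla Z=\mathbb E_\pi\nabla Y,\qquad \mathbb E_\pi Y=Z-b^{-1}\mathrm{KL}(\pi\|\nu)\le Z. \tag{5}$$

This applies to $(Y,Z,b)=(L,X,1)$, with $\nu$ the empirical measure of the rollouts, or the law of $\xi$ when $M=\infty$. It also applies to $(X,\Lambda_\beta,\beta)$, with $\nu$ the law of the rollouts. At $\beta=0$, the gradient identity and the inequality hold with $\pi=\nu$.

Fix an example. Put $\Delta=\theta^*-\theta$, $\lambda=-\log P_{\theta^*}$ and

$$E_\beta=\mathbb E_\xi\big[e^{-\beta X}(X+\langle\nabla X,\Delta\rangle)\big].$$

The left side of (2) is $\mathbb E_{\mathcal D}E_\beta$.

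*The convexity bound.* By (5) and Theorem 2.1,

$$E_\beta\le e^{-\beta\Lambda_\beta(\theta)}\big(\Lambda_\beta(\theta)+\langle\nabla\Lambda_\beta(\theta),\Delta\rangle\big)\le\Lambda_\beta(\theta^*).$$

Since $\bar w^\beta\ge\bar w$, we have $\Lambda_\beta(\theta^*)\le\lambda/\beta$. Jensen's inequality also gives $\Lambda_\beta\le\mathbb E_\xi X\le\mathbb E_\xi L$. At $\theta^*$ we have $L\le HR$, so (4) yields

$$E_\beta\le\min\big\{\lambda/\beta,\ (1+HR)(1-P_{\theta^*})\big\}. \tag{6}$$

*The influence bound.* Fix $\xi$ and a position $t$. Let $p,p^*$ be the token distributions under $\theta,\theta^*$, and put $L_t=-\log p(y_t)$. Because the logits are affine,

$$\langle\nabla L_t,\Delta\rangle=\sum_{v\ne y_t}p(v)\left[\log\frac{p^*(v)}{p(v)}+\log\frac{p(y_t)}{p^*(y_t)}\right].$$

The second logarithm is at most $R$. The first is at most $\log H-1+p^*(v)/(Hp(v))$. Put $A=\kappa-1=R+\log H\ge1$. Since $1-p(y_t)\le L_t$, we obtain $\langle\nabla L_t,\Delta\rangle\le(A-1)L_t+1/H$. Summing over $t$ and applying (5) gives

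$$X+\langle\nabla X,\Delta\rangle\le AX+1. \tag{7}$$

For $\beta>0$ it follows that $E_\beta\le(A/\beta)\,\mathbb E_\xi[e^{-\beta X}(\beta X+1)]\le A/\beta$.

*Combining the bounds.* By (4) and (6), $E_\beta\le\min\{\lambda,A\}/\beta\le\kappa(1-P_{\theta^*})/\beta$. Since $1+HR\le\kappa H$, (6) also gives $E_\beta\le\kappa H(1-P_{\theta^*})$. Average over $\mathcal D$. ∎

## B Proofs for Section 4: Schedules with Few Stages

### B.1 Barriers

Let $\mathrm{sp}(u)=\log(1+e^u)$ and let $\sigma=\mathrm{sp}'$ be the sigmoid. Note that $\sigma(u)\le\mathrm{sp}(u)\le e^u$. An output of $n$ binary tokens can realize any loss $n\,\mathrm{sp}(a\theta+a')$. All instances have $\theta\in\mathbb R$, $\theta_0=0$ and $\theta^*=R-1$.

With $\gamma=\log(H^2R)/(R-1)$, the *clean example* has loss $L_c(\theta)=H\,\mathrm{sp}(-\gamma\theta)$. Thus $|L_c'|\le\gamma L_c$ and $L_c(\theta^*)\le1/(HR)$. For $0<h\le H$, let $s(h)\ge0$ be the point where its success probability is $2^{-h}$.

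A *decoy* $(n,s)$, with $1\le n\le H$ and $s\ge0$, has loss $n\,\mathrm{sp}(\theta-s)$. Decoys play the role of corrupted examples. All tokens have loss at most $R$ at $\theta^*$. If the decoys have total mass $\epsilon$, then $J^*\le\epsilon+1/(HR)$.

Every decoy contributes positively to $F_\beta'$. If the decoy $(n,s(h))$ has mass $\mu$, then

$$F_\beta'(s(h))\ge\tfrac12\mu n2^{-\beta n}-\gamma(\log2)\,h2^{-\beta h}.$$

Consequently,

$$\mu\,\frac nh\,2^{\beta(h-n)}\ge2\gamma\quad\Longrightarrow\quad F_\beta'(s(h))>0. \tag{8}$$

Suppose $F_\beta'(s)>0$ for all $\beta$ in a compact set $K$. By continuity, this holds on some interval $[s,s+\delta]$. A scheduled flow that moves upward within that interval must therefore use some $\beta\notin K$ while there.

### B.2 Proof of Theorem 4.1

Set

$$r=\lfloor H^{1/k}\rfloor\ge2,\qquad m=\Big\lfloor\frac r{1+\log_2r}\Big\rfloor\ge1,\qquad h_j=r^{k-j},\qquad s_j=s(h_j).$$

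Then $0\le s_0<\dots<s_k$. For $j=1,\dots,k$, put $n_j=mh_j\le h_{j-1}$. Include the decoys $(n_j,s_{j-1})$ and $(n_j,s_j)$, each with mass $\mu=4\gamma/m$.

Since $1/m\le4(1+\log_2r)H^{-1/k}$ and $k(1+\log_2r)\le2\log_2H$, the total decoy mass is

$$\epsilon=8k\gamma/m\le64\gamma H^{-1/k}\log_2H.$$

If $\epsilon>1/2$, the theorem is trivial for large $C$, using a model with $J_0\equiv1/2$. Otherwise give the clean example mass $1-\epsilon$. The bound on $J^*$ follows from $\gamma\le4\log(RH)/R$.

If $\beta\le1/n_j$, then $(n_j/h_j)2^{\beta(h_j-n_j)}\ge m/2$, so (8) gives $F_\beta'(s_j)>0$. If $\beta\ge1/n_j$, then

$$\frac{n_j}{h_{j-1}}\,2^{\beta(h_{j-1}-n_j)}\ge\frac mr\,2^{r/m-1}\ge m,$$

so $F_\beta'(s_{j-1})>0$. Hence crossing $s_j$ requires $\beta\in W_j$, where

$$W_0=[0,1/n_1),\qquad W_j=(1/n_j,1/n_{j+1})\ \ (0<j<k),\qquad W_k=(1/n_k,1].$$

These sets are disjoint and increasing in $j$, and their complements in $[0,1]$ are compact.

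A flow that exceeds $s_k$ crosses the intervals $[s_j,s_j+\delta]$ in order, for all small $\delta$. It therefore uses $k+1$ strictly increasing values of $\beta$ at increasing times, so its depth exceeds $k$. A flow of depth at most $k$ thus stays in $(-\infty,s_k]$. There the clean success probability is at most $1/2$, and $J_0\ge(1-\epsilon)/2\ge1/4$. ∎

### B.3 Proof of Theorem 4.2

While stage $j$ is running, (2) gives

$$\frac d{dt}\tfrac12\|\theta-\theta^*\|^2\le\kappa c(\beta_j)J^*-S_{\beta_j}\le-(\tau-\kappa J^*),$$

because $c\ge1$. This bounds the total time.

During the stage, $U_{\beta_j}$ does not increase. At its end, concavity in $\beta$ gives

$$U_{\beta_{j+1}}-U_{\beta_j}\le(\beta_{j+1}-\beta_j)\,\tau c(\beta_j)\le H^{1/k}\tau .$$

Sum over the $k$ stages, using $U_{\beta_0}=0$ and $U_{\beta_k}=J_0$. ∎

### B.4 Proof of Theorem 4.3

Use the decoys $(H,s(h))$ and $(1,s(h))$, each with mass $\mu=2\gamma h/H$. The first satisfies the hypothesis of (8) at $\beta=0$. The second satisfies it for all $\beta\ge b$, since $2^{b(h-1)}\ge H$. The set $\{0\}\cup[b,1]$ is compact, so the flow never exceeds $s(h)$. ∎

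## C Proofs for Section 5: Gradient Estimators

Let $\phi(v)$ be the $\theta$-gradient of the logit of $v$ minus that of $y_t$. Then $\phi(y_t)=0$ and $\|\phi(v)\|\le1$. We have $\nabla L_t=\mathbb E_p\phi$ and $\nabla^2L_t=\mathrm{Cov}_p(\phi)$, and both have norm at most $1-p(y_t)\le L_t$. Using (5) and $\nabla^2X=\mathbb E_\pi\nabla^2L-\mathrm{Cov}_\pi(\nabla L)$, we obtain

$$\|\nabla X\|\le X,\qquad\nabla^2X\preceq XI. \tag{9}$$

### C.1 Proof of Theorem 5.1

Write $v=\eta^2/4$, $a=\beta X$ and $\Psi_\beta=\beta S_\beta=\mathbb E[ae^{-a}]$. By (9),

$$\nabla^2U_\beta\preceq I/e,\qquad\|\nabla\Psi_\beta\|\le\mathbb E[a|1-a|e^{-a}]\le1,\qquad\|\beta\hat g_\beta\|\le ae^{-a}\le1/e.$$

Condition on $\theta_j$, and put $\Psi=\Psi_{\beta_j}(\theta_j)$ and $D=\theta_{j+1}-\theta_j$. Then

$$\mathbb ED=-\eta\nabla U_{\beta_j}(\theta_j),\qquad\mathbb E\|D\|\le\eta\Psi,\qquad\mathbb E\|D\|^2\le\eta^2\Psi/e .$$

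Concavity in $\beta$ gives $U_{\beta_{j+1}}\le U_{\beta_j}+v\Psi_{\beta_j}$ pointwise. Dropping the negative first-order term in the expansion of $U_{\beta_j}$,

$$\mathbb EU_{\beta_{j+1}}(\theta_{j+1})\le U_{\beta_j}(\theta_j)+\Big(\frac{\eta^2}{2e^2}+v(1+\eta)\Big)\Psi .$$

By (2),

$$\frac\eta2\mathbb E\|\theta_{j+1}-\theta^*\|^2\le\frac\eta2\|\theta_j-\theta^*\|^2+\eta^2\big(\kappa\beta_jc(\beta_j)J^*-\Psi\big)+\frac{\eta^3}{2e}\Psi .$$

Add these inequalities. The coefficient of $\Psi$ is at most $\eta^2\big(\frac1{2e^2}+\frac12-1+\frac1{2e}\big)<0$. Telescoping, with $\beta_n=1$, gives

$$\mathbb EJ_0(\theta_n)\le U_{\beta_0}(\theta_0)+\frac{\eta B^2}2+\kappa J^*\eta^2\sum_{j<n}\beta_jc(\beta_j).$$

The first term is at most $\beta_0\mathbb EX\le\beta_0L_0$. On $[\beta_j,\beta_{j+1}]$ we have $c(\beta_j)\le(1+v)c(\beta)$, so

$$\eta^2\sum_j\beta_jc(\beta_j)=4\sum_j(\beta_{j+1}-\beta_j)c(\beta_j)\le5\log(eH).\qquad∎$$

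### C.2 Proof of Theorem 5.2

Fix an example and use the notation of Appendix A.2. Then

$$I:=\int_0^1E_\beta\,d\beta=1-P_\theta+\mathbb E_\xi\langle\hat g_{\rm av},\Delta\rangle .$$

By (7), $I\le\mathbb E_\xi[(1-e^{-X})(A+1/X)]\le\kappa$. By (6) and $1-P_{\theta^*}\le\lambda$,

$$I\le\lambda\int_0^1\min\{1+HR,1/\beta\}\,d\beta=\lambda\big(1+\log(1+HR)\big)\le\kappa\lambda .$$

Hence (4) gives

$$1-P_\theta+\mathbb E_\xi\langle\hat g_{\rm av},\Delta\rangle\le2\kappa(1-P_{\theta^*}). \tag{10}$$

By (9), $\|\hat g_{\rm av}\|\le1-\bar w$, so $\mathbb E_\xi\|\hat g_{\rm av}\|^2\le1-P_\theta$. Therefore

$$\mathbb E_\xi\|\Delta+\hat g_{\rm av}\|^2\le\|\Delta\|^2+4\kappa(1-P_{\theta^*})-(1-P_\theta).$$

Telescoping proves the two discrete claims. For the flow, (10) gives $\frac d{dt}\frac12\|\Delta\|^2\le2\kappa J^*-J_0(\theta_t)$, which we integrate. ∎

### C.3 Proof of Proposition 5.3

We keep $\theta_0=0$, $\theta^*=R-1$ and the decoys of Appendix B.1.

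*(a)* Let $n=\lceil\log_2R\rceil$, choose $b$ with $\mathrm{sp}(b)=n\log2$, and put $g=2n\log2/(R-1)$. Use the decoy $(n,0)$ with mass $\mu=4/(R-1)\le1/2$. Give the remaining mass to a one-token example with loss $\mathrm{sp}(b-g\theta)$. Its loss at $\theta^*$ is at most $2^{-n}\le1/R$, so $J^*=O(1/R)$.

At $\theta=0$, both examples have success probability $2^{-n}$. Thus $F_\beta'(0)\ge2^{-\beta n}(\mu n/2-g)>0$ for every $\beta\in[0,1]$. No schedule or average can move $\theta$ above $0$, and $J_0\ge1/4$ for $\theta\le0$.

*(b)* Put $a=(R-1)/2$, $b=\log(HR)$ and $N=1+\lfloor\log_2(H/b)\rfloor=\Theta(\log H)$. Use the decoy $(H,0)$ with mass $\mu=8e/(aN)\le1/2$. Split the remaining mass equally among examples with losses

$$L^{(j)}(\theta)=2^j\,\mathrm{sp}\big(b(1-\theta/a)\big),\qquad 0\le j<N.$$

Each satisfies $L^{(j)}(\theta^*)\le1/(bR)$, so $J^*=O(1/(R\log H))$.

For $\theta\le0$, we have $L^{(j)}\ge x_j:=2^jb$, and its slope has magnitude at most $x_j/a$. These examples contribute to $F_\beta'$ an amount of magnitude at most

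$$\frac1{aN}\sum_jx_je^{-\beta x_j}\le\frac2{aN}\sum_j\int_{x_j/2}^{x_j}e^{-\beta u}\,du\le\frac{2c(\beta)}{aN}.$$

Define a moving barrier $\zeta(\beta)\le0$ by $\sigma(\zeta)=c(\beta)/(2H)$. There the decoy has loss at most $c(\beta)$ and slope $c(\beta)/2$. Since $\beta c(\beta)\le1$, it contributes at least $\mu c(\beta)/(2e)=4c(\beta)/(aN)$. Hence $\dot\theta\le-2c(\beta)/(aN)$ whenever $\theta=\zeta(\beta)$.

The one-sided time derivatives of $\zeta(t/T)$ are at least $-2c(\beta)/T$. Since $\theta_0=\zeta(0)$, the flow stays at or below the barrier whenever $T>aN$. Thus $\theta_T\le0$ and $J_0(\theta_T)\ge(1-\mu)(1-e^{-b})\ge1/4$. ∎

## D Limitations and Future Directions

**Limitations.** The results are worst-case and theoretical. They bound how much noise is amplified, and they are vacuous at large noise rates. The lower bounds concern flows in which all stages use the same labels, as in Lin and Ie's formulation. They do not cover a separate clean verifier, momentum, or barrier crossings caused by sampling noise.

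**Discrete latent rationales.** Our guarantees do not extend to arbitrary unobserved discrete rationales, and some assumption is necessary there. Take one prompt, $M=\infty$, $\theta_0=0$, and two equally likely rationales. Let their answer probabilities be $\sigma(\theta_1)$ and $\sigma(u)$, where $u=\theta_2-3\theta_1-3$. Every scheduled flow is a time change of gradient ascent on $\sigma(\theta_1)+\sigma(u)$.

On the region $\{\theta_1\ge0,\ u+\theta_1\le-3\}$ we have $\sigma'(u)<\sigma'(\theta_1)/5$. Hence

$$\dot\theta_1=\sigma'(\theta_1)-3\sigma'(u)>0,\qquad \dot u+\dot\theta_1=7\sigma'(u)-2\sigma'(\theta_1)<0 .$$

The region is invariant, so $J_0>0.47$ forever. Yet $J_0(s,4s+3)\to0$ as $s\to\infty$, with $R=1$. This is the permanent loss studied by He et al. (2026), here occurring between two rationales. Identifying the discrete rationale models that satisfy (2) remains open.
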